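# A Cube Root Law for Multiple Window Moving Horizon Estimation with State Bounds and White Measurement Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple window moving horizon estimation (MW-MHE) approximates the constrained full information estimator by keeping the constraints of a few past instants and eliminating all other states. This study determines how few instants suffice. We consider a detectable linear system sampled $L$ times per unit time, for large $L$, with bounds on states that enter the output. The process noise weight is diagonal, the true trajectory is bounded, and the measurement noise is white and Gaussian.

An online rule, based on the convex hull of the twice summed measurements, stays within mean distance $\varepsilon$ of the full information estimate. It retains $O(\varepsilon^{-1/3})$ instants on average, uniformly in $L$. The exponent cannot be improved. For a scalar nonnegative state and small $\varepsilon$, every rule that discards constraints irrevocably needs $\Omega(\min\{\varepsilon^{-1/3},L^{1/2}\})$ instants. Every estimator, whatever its arrival cost, needs that many bits of memory. In the same example, with the state resting on its bound, the original MW-MHE rule needs $\Omega(L^{3/5})$ instants to reach a fixed small error, however it is tuned.

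## 1 Introduction

Moving horizon estimation (MHE) replaces the constrained full information estimator (FIE), whose size grows with time, by a problem on the last $N$ samples and an arrival cost [2]. If the arrival cost comes from the Kalman filter, only the older inequality constraints are lost. Al-Matouq and Vincent [1] observed that the constraints one keeps need not be consecutive. Their MW-MHE keeps a short sliding window, together with the instants that were active when they left it, and eliminates the states in between.

This matters most when the coupling between samples decays slowly. In the actuator example of [1], the coupling measure falls only from 0.287 to 0.215 between lags 4 and 29, and the reported saving in computation time reaches 56%. We ask how small the problem could be made by the best choice of windows.

Earlier accuracy results concern consecutive windows. Decay of sensitivity [4] and turnpike properties [5] bound the error in terms of the window length. For a system sampled $L$ times per unit time, exponential decay in physical time corresponds to a horizon of order $L\ln(1/\varepsilon)$. Another approach is to carry old active constraints as equalities in the arrival cost [3]. We know of no earlier bound on the best causal selection of constraints.

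We prove three results under the assumptions of Section 2.1.

1. A new selection rule reaches mean error $\varepsilon$ with $O(\varepsilon^{-1/3})$ retained instants on average, in any fixed state dimension and uniformly in $L$ (Theorem 2).
2. In a scalar example this order is optimal for small $\varepsilon\ge L^{-3/2}$. The lower bound also holds for the number of bits stored by an arbitrary estimator (Theorem 3).
3. In that example, with the true state on its bound, the rule of [1] needs $\Omega(L^{3/5})$ instants for a fixed small error (Theorem 4).

The exponent has a heuristic explanation. Between contacts with a bound, the smoothed trajectory is twice integrated white noise plus a smooth function. Over a time $\delta$ it departs from a straight line by about $\delta^{3/2}$, so a grid of spacing $\delta=\varepsilon^{2/3}$ resolves it. Only about $\delta^{-1/2}$ grid points lie on the relevant convex hull, and only these can become contacts.

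That square root is due to Sinai [6,7], who found it for the inviscid Burgers equation; see also Bertoin [8]. Our Lemma 1 adapts a counting argument of Dembo, Ding and Gao [9]. The retained sets are variants of the kernels used in computational geometry [10], whose worst-case size in the plane is of order $\varepsilon^{-1/2}$. We also use truncation and comparison arguments from obstacle problems [11], and the index argument of one-way communication complexity [12].

Section 2 states the estimation problem. Section 3 develops the new rule, and Section 4 gives the example and the lower bounds. The proofs are in the appendices.

Throughout, $h=1/L$, $Dz_k=(z_{k+1}-z_k)/h$ and $\Delta z_k=z_{k+1}-2z_k+z_{k-1}$. Time intervals are sets of integers, and $\operatorname{osc}$ means maximum minus minimum. Positive constants $c,C$ may change from line to line. They depend on the model, the prior and the bound $r$ below, but not on $L$, $T$ or $\varepsilon$. The integer $L$ is at least a constant $L_0$ of the same kind.

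## 2 The Full Information Estimation Problem for Sampled Systems

Consider the model

$$
x_{k+1}=(I+hF)x_k+w_k,\qquad y_k=Hx_k+v_k,\qquad x_k\in\mathbb X,
$$

where $\mathbb X=\{x:\alpha_i\le x^i\le\beta_i\text{ for all }i\}$ and $-\infty\le\alpha_i<\beta_i\le\infty$. The noises are unconstrained. Their weights have the usual sampling scale, $Q=hI$ and $R=I/h$. A fixed positive diagonal $Q/h$ and a fixed positive definite $hR$ reduce to this case by a change of coordinates.

### 2.1 Main Assumptions

1. The continuous-time pair $(F,H)$ is detectable.
2. If coordinate $i$ has a finite bound, then column $i$ of $H$ is nonzero.
3. The true states $x_k^*$ form a deterministic sequence in $\mathbb X$ with $|x_k^*|\le r$. The measurement noise is $v_k=h^{-1/2}\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors.

The true state may stay on a bound for any length of time.

### 2.2 Full Information Estimator and Window Rules

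Fix a prior $\bar x$, $P_0>0$. For $S\subseteq[1,T]$, let $x^S_{1|T},\dots,x^S_{T|T}$ minimize

$$
J_T(x)=(x_1-\bar x)^\top P_0^{-1}(x_1-\bar x)+\sum_{k<T}h|Dx_k-Fx_k|^2+\sum_{k\le T}h|y_k-Hx_k|^2
$$

subject to $x_k\in\mathbb X$ for $k\in S$. The FIE, written $x^{\rm full}$, corresponds to $S=[1,T]$. We omit "$|T$" when the final time is clear.

**Definition 1.** A *window rule* chooses sets $S_T$, depending on $y_1,\dots,y_T$, with $S_0=\emptyset$ and $S_T\subseteq S_{T-1}\cup\{T\}$. At time $T$, its *size* is $\mathbb E|S_T|$ and its *error* is $\mathbb E|x^{S_T}_{T|T}-x^{\rm full}_{T|T}|$.

Partial minimization over the unconstrained states, which we take to be exact, leaves a block tridiagonal quadratic program in the states indexed by $S_T\cup\{T\}$. The size therefore measures the cost of an interior point iteration, as in [1].

Two window rules serve as references.

- **Conventional MHE** with the Kalman arrival cost uses $S_T=[T-N,T]\cap[1,T]$.
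- **MW-MHE** [1] adds fixed windows to this set. Call $k$ *tagged* if $x^{S_{k+N}}_{k|k+N}$ lies on the boundary of $\mathbb X$. Each maximal run $[a,b]$ of tagged instants is a fixed window. It is removed once $T>b+N+N_{FC}+1$, where $N_{FC}\ge0$ is a tuning parameter.

## 3 Convex Hull Multiple Window Estimation

### 3.1 Approximation Error

We first show that the error is at most linear in the violation of the discarded constraints. The constant does not grow with the number of discarded constraints.

**Theorem 1.** *Under Assumption 1 there are constants $\kappa,C>0$ such that, for all data, all $T$ and all $S\subseteq[1,T]$,*

$$
|x^S_{T|T}-x^{\rm full}_{T|T}|\le C\max_{k\le T}\,e^{-\kappa h(T-k)/2}\operatorname{dist}_\infty(x^S_{k|T},\mathbb X).
$$

*Proof.* See Appendix A. ∎

It is therefore enough to keep instants at which feasibility forces near feasibility elsewhere. They must be chosen before the later measurements are known.

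### 3.2 Algorithm

Later measurements can bend the smoothed trajectory. The algorithm allows for this by running several levels $\ell$. Higher levels allow more curvature, are kept longer and use a coarser tolerance.

Divide time into *cells* $[jL+1,(j+1)L]$, $j\ge0$. The current cell has *age* 0, the preceding cell has age 1, and so on.

> **Algorithm I: Convex hull window rule**
>
> Given $0<\varepsilon<1/3$, let $\Lambda$ be the least power of two with $\Lambda\ge\ln^3(1/\varepsilon)$. For $\ell=1,2,4,\dots,\Lambda$, set
> $$\eta_\ell=\min\{1,\varepsilon\ell^{15}\},\qquad m_\ell=\max\{1,\lfloor\eta_\ell^{2/3}L\rfloor\}.$$
> Run the following steps for each level, each finite bound and each cell.
>
> 1. *Sum twice.* From zero initial values, form $V$ with $\Delta V_k=h^2\big(\ell-(H^\top y_k)^i\big)$ for a lower bound on coordinate $i$. For an upper bound, replace the minus sign by a plus sign.
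> 2. *Mark.* Mark the first instant of the cell, every $m_\ell$-th instant after it, and the last instant. These are the *scheduled* marks. Also mark $k$ if the preceding mark $j$ satisfies
> $$h(k+1-j)\operatorname{osc}\{DV_j,\dots,DV_k\}>\eta_\ell.$$
> 3. *Prune.* Keep only the marks $k$ for which $(k,V_k)$ is a vertex of the lower convex hull of the points marked so far in the cell.
> 4. *Expire.* Discard these marks when the cell reaches age $\ell$.
>
> The set $S_T$ consists of $T$ and all marks currently kept.

The slope $DV_k$ is known at time $k$, and adding points cannot restore a lost hull vertex. Hence Algorithm I is a window rule. It selects its windows from the measurements alone, without inspecting the active set.

### 3.3 Problem Size

**Theorem 2.** *Under Assumptions 1–3, at every time, Algorithm I has error at most $C\varepsilon$ and size at most*

$$
C\min\{\varepsilon^{-1/3},\;L^{1/2}\ln^{12}(1/\varepsilon)\}.
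$$

*Proof.* See Appendices B and C. ∎

**Remark 1.** The constants and the power of the logarithm have not been optimized. The theorem concerns orders of growth and does not predict savings at moderate $L$.

## 4 Example

The limits of the method already appear for a nonnegative level observed in noise:

$$
x_{k+1}=x_k+w_k,\qquad y_k=x_k+v_k,\qquad x_k\ge0. \tag{1}
$$

Here the steady-state Kalman variance is close to one. The coupling measure of [1] decays by a factor $e$ in about $L$ samples.

**Theorem 3.** *Consider (1) under Assumption 3. There are $c,\varepsilon_0>0$ such that the following hold for all $T\ge6L$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) A window rule with error at most $\varepsilon$ at time $T$ satisfies*

$$
\mathbb E|S_{T-L}|\ge c\min\{\varepsilon^{-1/3},L^{1/2}\}.
$$

*(b) Let $\hat x_T$ be any function of $y_{T-L+1},\dots,y_T$ and of a summary $\mathcal M(y_1,\dots,y_{T-L})$ taking at most $2^K$ values. If $\mathbb E|\hat x_T-x^{\rm full}_{T|T}|\le\varepsilon$, then*

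$$
K\ge c\min\{\varepsilon^{-1/3},L^{1/2}\}.
$$

*Proof.* See Appendix D. ∎

Part (b) covers every recursive estimator with a $K$-bit state, whatever arrival cost it uses and however much it computes. The next theorem shows that testing activity at the exit of the sliding window does not attain the optimal size.

**Theorem 4.** *Consider (1) under Assumption 3, with $x_k^*\equiv0$. There are $c,\varepsilon_0>0$ such that, at any time $T\ge6L$, an error of at most $\varepsilon_0$ requires*

- *$N\ge2L$ for conventional MHE;*
- *$\mathbb E|S_T|\ge cL^{3/5}$ for MW-MHE, for every choice of $N,N_{FC}\ge0$.*

*Proof.* See Appendix E. ∎

**Table 1.** Largest size over time needed to keep the error below $\varepsilon$ in (1), for $x^*\equiv0$ and $L^{-3/2}\le\varepsilon\le\varepsilon_0$.

| Rule | Size |
|---|---|
| Conventional MHE | at least $2L$ |
| MW-MHE of [1], any tuning | at least $cL^{3/5}$ |
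| Any window rule | at least $c\varepsilon^{-1/3}$ |
| Algorithm I | at most $C\varepsilon^{-1/3}$ |

## 5 Conclusion

For the systems considered here, $K$ retained instants give an error of order $K^{-3}$, uniformly in the sampling rate. In the scalar example no window rule has a better order until $K$ reaches order $\sqrt L$. Thus the multiple window idea of [1] permits a problem size independent of $L$, although its original selection rule does not achieve this.

We have not shown that the exponent $3/5$ is sharp, and we have not analysed a finite-precision implementation that would match Theorem 3(b). Noise constraints, general polyhedra and descriptor models, including the actuator of [1], are outside the scope of Theorem 2.

## Appendix A. Proof of Theorem 1

Write $J_T(x)=a(x,x)-2f(x)+\text{const}$, where

$$
\begin{aligned}
a(x,z)&=x_1^\top P_0^{-1}z_1+\sum_{k<T}h(Dx_k-Fx_k)\cdot(Dz_k-Fz_k)+\sum_{k\le T}hHx_k\cdot Hz_k,\\
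f(z)&=\bar x^\top P_0^{-1}z_1+\sum_{k\le T}hy_k\cdot Hz_k.
\end{aligned}
$$

Define $\|z\|^2=\max_k|z_k|^2+\sum h|z_k|^2+\sum h|Dz_k|^2$.

**Weighted coercivity.** Choose $G$ such that $F-GH$ is Hurwitz. For small $h$, the $j$-th power of $I+h(F-GH)$ has norm at most $Ce^{-chj}$. Moreover,

$$
z_{k+1}=(I+h(F-GH))z_k+h(Dz_k-Fz_k+GHz_k).
$$

The Cauchy–Schwarz and Young inequalities bound $\max|z_k|^2$ and $\sum h|z_k|^2$ by $Ca(z,z)$. It follows that $a(z,z)\ge c\|z\|^2$.

Let $\omega_k=e^{-\kappa h|k-k_0|}$, with $0<\kappa\le1$, and let $u=\omega z$. Then

$$
D(\omega^{\pm1}u)_k=\omega_k^{\pm1}(Du_k+\lambda_k^\pm u_{k+1}),\qquad|\lambda_k^\pm|\le2\kappa.
$$

Hence $|a(z,\omega^2z)-a(u,u)|\le C\kappa\|u\|^2$, with $C$ independent of $\kappa$. Fixing $\kappa$ small enough, we obtain

$$
a(z,\omega^2z)\ge c\|u\|^2,\qquad
\sum h\omega_k^2|Dz_k|^2+\sum h\omega_k^{-2}|D(\omega^2z)_k|^2\le C\|u\|^2. \tag{A.1}
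$$

**Truncation.** Take $k_0=T$. Let $\nu$ be the maximum in Theorem 1. If $\nu=0$, then $x^S=x^{\rm full}$, so assume $\nu>0$.

Put $\nu_k=\nu e^{\kappa h(T-k)/2}$. Write $x^{\rm full}-x^S=d+z$, where $d_k$ is obtained by clipping each coordinate of the difference to $[-\nu_k,\nu_k]$.

The sequence $x^{\rm full}-z=x^S+d$ lies in $\mathbb X$ at every instant, because $x^S_k$ violates no bound by more than $\nu_k$. The sequence $x^S+z$ lies coordinatewise between $x^S$ and $x^{\rm full}$, so it lies in $\mathbb X$ on $S$. By convexity, both statements remain true with $\omega^2z$ in place of $z$. Adding the two first-order optimality inequalities gives $a(d+z,\omega^2z)\le0$. Therefore

$$
c\|u\|^2\le-a(d,\omega^2z). \tag{A.2}
$$

Both $\max\omega_k\nu_k$ and $(\sum h\omega_k^2\nu_k^2)^{1/2}$ are at most $C\nu$. By (A.1), the terms of $a(d,\omega^2z)$ that do not contain $Dd$ are thus at most $C\nu\|u\|$ in absolute value. With $\kappa'=(e^{2\kappa h}-1)/h$, the remaining terms are

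$$
\sum hDd_k\cdot(\kappa'I-F)\omega_k^2z_k+\sum h\omega_{k+1}^2Dd_k\cdot Dz_k.
$$

Summation by parts bounds the absolute value of the first sum by $C\nu\|u\|$.

For the second sum, write $d_k^i=\nu_ks_k$, where $s_k$ is a subgradient of the absolute value at $z_k^i$. Then $Dd_k^i=\nu_{k+1}Ds_k+s_kD\nu_k$. Monotonicity of subgradients gives $Ds_k\,Dz_k^i\ge0$, so

$$
Dd_k^i\,Dz_k^i\ge-\kappa\nu_k|Dz_k^i|.
$$

The second sum is therefore at least $-C\nu\|u\|$. Now (A.2) gives $\|u\|\le C\nu$, and hence $|d_T+z_T|\le C\nu$. ∎

## Appendix B. Convex Hulls of Integrated Random Walks

Let $\zeta_j$, $j\in\mathbb Z$, be independent standard Gaussian variables, and let $\gamma\ge0$. In this appendix $V$ satisfies $\Delta V_j=\zeta_j+\gamma$. Define

$$
I_j=\sum_{i=1}^j(j-i+1)(\zeta_i+\gamma),\qquad
p(n,a)=\mathbb P(I_j\ge-aj-a^3\text{ for }1\le j\le n).
$$

**Lemma 1.** *For $a,n\ge1$, we have $p(n,a)^2\le Ca(\gamma+n^{-1/2})$.*

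*Proof.* We may assume $a\le\sqrt n$. Put $m=\lceil a^2\rceil$ and $q=\mathbb P(I_j\ge aj\text{ for }m\le j\le n)$. We have

$$
I_{m+j}=I_m+j\sum_{i=1}^m(\zeta_i+\gamma)+I'_j,
$$

where $I'$ is a copy of $I$ independent of $\zeta_1,\dots,\zeta_m$.

The Gaussian variables $I_m$ and $\sum_{i\le m}(\zeta_i+\gamma)$ are positively correlated and have nonnegative means. Their variances are at least $m^3/3$ and $m$. With probability at least $c$ they therefore exceed $am+a^3$ and $2a$, respectively. This gives $q\ge c\,p(n,a)$.

Let $\sigma_k=V_{k+1}-V_k$. Subtracting from $V$ the line through its points at $k$ and $k+1$ leaves independent copies of $I$ on the two sides. Call $k$ *good* if both copies satisfy the event defining $q$. If $k\in[0,n-1]$ is good and $|\sigma-\sigma_k|<a$, then all minimizers of $V_j-\sigma j$ on $[0,n]$ lie in $[k-m+1,k+m]$.

These intervals are disjoint when $k$ runs through the multiples of $2m$. The slopes $\sigma_k$ of the good multiples must therefore be at least $2a$ apart. The range of $\sigma_0,\dots,\sigma_{n-1}$ has mean at most $\gamma n+4\sqrt n$. Thus

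$$
\frac n{2m}\,q^2\le1+\frac{\gamma n+4\sqrt n}{2a}.
$$

The result follows from $m\le2a^2$ and $a\le\sqrt n$. ∎

Tile $\mathbb Z$ by *blocks* $B_b$ of $m$ consecutive integers, where $m\ge1$ is now arbitrary. Let $B_b^q$ be $B_b$ enlarged by $q$ blocks on each side, and put

$$
\Omega_b=1+m^{-1/2}\max_{[j,k]\subseteq B_b^3}\Big|\sum_{i=j}^k\zeta_i\Big|.
$$

Each moment of $\Omega_b$ is bounded uniformly in $m$.

Fix an interval $J$ and a number $A\ge0$. Call $B_b$ *exposed* if there are $k\in B_b\cap J$ and $\sigma\in\mathbb R$ such that

$$
V_j-\sigma j\ge V_k-\sigma k-Am^{3/2}\qquad\text{for all }j\in J. \tag{B.1}
$$

Adding a convex sequence preserves this property, with a new $\sigma$. So if (B.1) holds for a sequence whose second differences are at most $\zeta_j+\gamma$, then $B_b$ is exposed.

**Lemma 2.** *Suppose $|J|\le n$ and $m\le n$, and let $\Theta=1+\gamma\sqrt n$. Then, with $C$ depending only on $A$,*

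$$
\sum_b\mathbb E[\Omega_b^2;\,B_b\text{ exposed}]\le C\Theta^2(n/m)^{1/2}.
$$

*Proof.* Let $j_0<j_1$ be the two integers adjacent to $B_b^3$. Let $d$ be the smaller of the numbers of points of $J$ to the left of $j_0$ and to the right of $j_1$. Only a bounded number of blocks meeting $J$ have $d<m$, and together they contribute at most $C$.

Consider any other block. The slopes of $V$ on $[j_0,j_1]$ differ by at most $C\Theta\Omega_b\sqrt m$. If the block is exposed, (B.1) at $j=k\pm m$ shows that they are all within $C\Theta\Omega_b\sqrt m$ of $\sigma$. Write

$$
V_{j_1+j}=V_{j_1}+j(V_{j_1}-V_{j_1-1})+I'_j.
$$

Then (B.1) implies $I'_j\ge-aj-a^3$ for $j\le d$, with $a=C\Theta\Omega_b\sqrt m$. The same holds to the left of $j_0$.

The two copies of $I$ are independent of each other and of the noise in $B_b^3$. By Lemma 1, the conditional probability of exposure given that noise is at most $C\Theta\Omega_b\sqrt m\,(\gamma+d^{-1/2})$. Finally, the sum of $\gamma+d^{-1/2}$ over these blocks is at most $C\Theta\sqrt n/m$. ∎

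## Appendix C. Proof of Theorem 2

For $x=x^S$, let $\mu_k$ be the gradient of $J_T/2$ with respect to $x_k$. By optimality, $\mu_k^i>0$ requires $x_k^i=\alpha_i$, and $\mu_k^i<0$ requires $x_k^i=\beta_i$. Also $\mu_k=0$ for $k\notin S$.

Set $p_k=Dx_k-Fx_k$ for $k<T$, and $p_T=0$. Then

$$
p_k-p_{k-1}=-\mu_k-hF^\top p_k+hH^\top(Hx_k-y_k),\qquad 2\le k\le T. \tag{C.1}
$$

Let $\Xi_j$ be the largest value of $h^{1/2}|\sum\xi_k|$ over subintervals of cell $j$, and define

$$
Z_k=1+\sum_{j\ge0}e^{-\kappa|j-hk|}\Xi_j.
$$

The $\Xi_j$ are uniformly sub-Gaussian, so $\mathbb P(Z_k>s)\le Ce^{-cs^2}$. Over $L$ consecutive instants, $Z_k$ changes by at most a constant factor.

**Lemma 3.** *For every $S$ and $k\le T$, we have $|x_k^S|\le CZ_k$ and $|p_k|\le CZ_k^2$.*

*Proof.* Centre the weight $\omega$ at $k$. Fix an interior point $x^\circ$ of $\mathbb X$, and put $z=x^S-x^\circ$ and $u=\omega z$. The sign conditions give $\mu_j\cdot z_j\le-c|\mu_j|$.

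For every sequence $g$ we have $a(x^S,g)-f(g)=\sum\mu_j\cdot g_j$. Taking $g=\omega^2z$ and using (A.1),

$$
c\|u\|^2+c\sum\omega_j^2|\mu_j|\le f(\omega u)-a(x^\circ,\omega u)\le CZ_k\|u\|.
$$

In the last step, the noise term is bounded by summation by parts on each cell. The other terms are bounded by Cauchy–Schwarz, since $\sum h\omega_j^2\le C$.

Hence $\|u\|\le CZ_k$, which proves the first claim, and $\sum\omega_j^2|\mu_j|\le CZ_k^2$. By (C.1), any two values of $p$ on $[k,k+L]\cap[1,T]$ now differ by at most $CZ_k^2$. If this interval contains $T$, use $p_T=0$. Otherwise, the bound on $\|u\|$ provides a point of the interval with $|p_j|\le CZ_k$. ∎

**The kept marks approximate every supporting line.** Fix a level $\ell$, a bound, and a cell of age less than $\ell$. Let $J$ be the part of the cell up to time $T$. Write $\eta=\eta_\ell$ and $m=m_\ell$, and let $V$ be the sequence in Algorithm I.

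By the marking rule, $V$ is within $\eta$ of its chord between consecutive marks. In the current cell, the same holds between the last mark and $T$. The minimum of $V_j-\sigma j$ over the marks is attained at a hull vertex. Therefore, for every $\sigma$,

$$
\min_{j\in S_T\cap J}(V_j-\sigma j)\le\min_{j\in J}(V_j-\sigma j)+\eta. \tag{C.2}
$$

**Constraint violation.** Let $Z$ be the value of $Z_k$ at the start of the cell. We claim that, for a suitable constant $C_1$,

$$
\ell\ge C_1Z^4\quad\Longrightarrow\quad\operatorname{dist}_\infty(x_k^{S_T},\mathbb X)\le\eta\ \text{ for all }k\in J. \tag{C.3}
$$

By symmetry it suffices to treat a lower bound. Let $z$ be coordinate $i$ of $x^{S_T}$, and suppose that $z_k<\alpha_i$. Then $|J|>1$, because $T\in S_T$.

Let $U$ solve $\Delta U_j=-h^2(H^\top y_j)^i$ on the cell with zero initial values, and put $\Phi=z-U$. By Lemma 3 and (C.1), with $\Gamma=CZ^2$,

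$$
|Dz|\le\Gamma,\qquad|D\Phi|\le\Gamma,\qquad\Delta\Phi_j\le\Gamma h^2-h\mu_j^i
$$

on $J$. Put $\tau=(\beta_i-\alpha_i)/\Gamma$, which may be infinite.

If $h|j-k|\le\tau$, then $z_j<\beta_i$, so $\mu_j^i\ge0$. At these instants $\Phi_j-\Gamma h^2(j-k)^2/2$ has nonpositive second differences. Let $\sigma$ be its difference quotient on a step of $J$ adjacent to $k$, so that $|\sigma|\le2\Gamma$. Using concavity when $h|j-k|\le\tau$, and $|D\Phi|\le\Gamma$ otherwise, we get

$$
\Phi_j\le\Phi_k+\sigma h(j-k)+\max\{\Gamma/2,\,3\Gamma/\tau\}\,h^2(j-k)^2,\qquad j\in J.
$$

For $C_1$ large, the maximum is at most $\ell/2$. Up to an affine function, $V_j=U_j+\ell h^2(j-k)^2/2$. Hence, for some $\sigma'$,

$$
z_j-z_k\le(V_j-\sigma'j)-(V_k-\sigma'k),\qquad j\in J.
$$

By (C.2), the right side is at most $\eta$ at some $j\in S_T\cap J$. There $z_j\ge\alpha_i$, which proves (C.3).

**Error.** For the cell of age $a$, let $\ell_a$ be the least power of two with $\ell_a\ge\max\{a+1,C_1Z^4\}$. If $\ell_a\le\Lambda$, the violation on that cell is at most $\varepsilon\ell_a^{15}$. In every case it is at most $CZ$, by Lemma 3. Theorem 1 and the tail bound for $Z$ therefore bound the error by

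$$
C\sum_{a\ge0}e^{-\kappa a/2}\Big(\varepsilon(a+1)^{15}+\mathbf 1_{\{a\ge\Lambda\}}+e^{-c\sqrt\Lambda}\Big)\le C\varepsilon.
$$

**Size.** Fix a level, a bound and a cell again. Let $\varsigma>0$ be the norm of column $i$ of $H$. The second differences of $V/(\varsigma h^{3/2})$ are at most $\zeta_j+C\ell h^{1/2}$, where the $\zeta_j$ are independent standard Gaussian variables. Use blocks of length $m$ aligned with the start of the cell.

On a block, $\operatorname{osc}DV\le C\ell(mh)^{1/2}\Omega_b$. An unscheduled mark $k$ with predecessor $j$ satisfies $2h(k-j)\operatorname{osc}DV>\eta$. If $m>1$, then $(mh)^{3/2}\le\eta$, so the block has at most $C\ell\Omega_b$ marks. This also holds when $m=1$.

Let $J'$ be the deterministic interval from the start of the cell to its latest scheduled mark. A kept mark in $J'$ is a hull vertex, and $V$ is within $\eta$ of its chords. Since $\eta h^{-3/2}\le(2m)^{3/2}$, the block of this mark is exposed relative to $J'$, with $A=2^{3/2}/\varsigma$. All marks after $J'$ lie in a single block.

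Lemma 2, with $n=L$ and $\Theta\le C\ell$, bounds the mean number of kept marks by

$$
C\ell^3(L/m)^{1/2}\le C\ell^3\min\{\eta_\ell^{-1/3},L^{1/2}\}.
$$

Level $\ell$ holds at most $\ell$ cells. Summing over the dyadic levels gives the two bounds

$$
C\sum_\ell\ell^4(1+\varepsilon^{-1/3}\ell^{-5})\le C(\Lambda^4+\varepsilon^{-1/3})\le C\varepsilon^{-1/3}
\qquad\text{and}\qquad C\Lambda^4L^{1/2}.\quad∎
$$

## Appendix D. Proof of Theorem 3

Put $t=T-L$, $J=[T-5L,t]$ and $J_0=[T-4L,T-2L]$.

**A formula for the estimate.** For (1), with the convention $x_{T+1}=x_T$, the optimality equations are

$$
-\Delta x_k+h^2x_k=h^2y_k+h\mu_k,\qquad\mu_k\ge0,\qquad2\le k\le T. \tag{D.1}
$$

Together with the equation at $k=1$, they form a linear system whose matrix has nonpositive off-diagonal entries and positive row sums. Its inverse is therefore entrywise nonnegative.

Let $s=x^\emptyset$ be the Kalman smoother, and define

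$$
\varphi_k=\frac{\cosh((T-k+\frac12)\vartheta)}{\cosh(\vartheta/2)},\qquad2\sinh(\vartheta/2)=h,\qquad Y_k=\frac{s_k}{\varphi_k}.
$$

Then $\Delta\varphi=h^2\varphi$ and $\varphi_T=\varphi_{T+1}=1$. For any $z$ with $z_{T+1}=z_T$, telescoping gives

$$
\varphi_j\varphi_{j+1}\Big(\frac{z_{j+1}}{\varphi_{j+1}}-\frac{z_j}{\varphi_j}\Big)=\sum_{k=j+1}^T\varphi_k(-\Delta z_k+h^2z_k). \tag{D.2}
$$

Apply this to $z=x^S-s\ge0$. The ratio $z/\varphi$ is nondecreasing, and it is constant from the last positive multiplier onwards. Thus $z_T\ge-Y_k$ for $k\in S$, with equality at the instant of that multiplier. If no multiplier is positive, then $z=0$. Consequently,

$$
x_T^S=s_T-\min\big\{0,\min_{k\in S}Y_k\big\}. \tag{D.3}
$$

**Lowering $Y$ locally.** Let $1\le m\le L$ and $\delta=m/L$. Let $g$ be a fixed smooth function with compact support, and suppose that

$$
\chi_k=\delta^{3/2}\varphi_k\,g((k-k_0)/m)
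$$

is supported in the interior of $J$. By (D.1), adding $\psi=h^{-3/2}\Delta\chi-h^{1/2}\chi$ to $\xi$ replaces $s$ by $s-\chi$. It therefore lowers $Y_k$ by $\delta^{3/2}g((k-k_0)/m)$ and leaves $s_T$ unchanged.

On $J$, the $j$-th derivative of $\varphi$ with respect to $k$ is $O(h^j)$. Hence

$$
|\psi_k|\le Cm^{-1/2},\qquad|\psi_{k+1}-\psi_k|\le Cm^{-3/2},\qquad|\psi|^2=\sum\psi_k^2\le C. \tag{D.4}
$$

For any set $E$ of noise sequences, the Gaussian change of measure and Cauchy–Schwarz give

$$
\mathbb P(E+\psi)=\mathbb E\big[\mathbf 1_Ee^{-\langle\xi,\psi\rangle-|\psi|^2/2}\big]\ge\mathbb P(E)^2e^{-|\psi|^2}. \tag{D.5}
$$

**Step 1: the minimum of $Y$ often lies in $J_0$.** We have $\varphi_k\ge ce^{h(T-k)/2}$, so Lemma 3 gives $\mathbb E\max|Y_k|\le C$. Choose a constant $M$ with $\mathbb P(\max|Y_k|\le M)\ge1/2$.

Apply (D.5) with $m=L$ and $k_0=T-3L$, taking $g$ supported in $(-1,1)$ with $0\le g\le g(0)=4M$. It follows that the event

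$$
\mathcal A=\{\max|Y|\le5M,\quad\min Y\le-3M,\quad Y\ge-M\text{ outside }J_0\}
$$

has probability at least a constant $c_1>0$.

From now on, let $m\le L/5$. Consider the blocks $B_b$ that meet $J_0$, and define $\Omega_b$ using $\zeta=-\xi$. Each $B_b^3$ lies in the interior of $J$.

**Step 2: its location cannot be predicted at time $t$.** For every fixed value of the past noise,

$$
\mathbb P(Y\text{ has a minimizer in }B_b^1\mid\xi_1,\dots,\xi_t)\le C\delta^{1/2}\Omega_b. \tag{D.6}
$$

Indeed, by (D.2), $Y_{j+1}-Y_j$ has the sign of $W_j=h^2\sum_{k>j}\varphi_ky_k$. At a minimizer $k$ we have $W_{k-1}\le0\le W_k$. Summation by parts bounds the oscillation of $W$ on $B_b^2$ by $Ch^{3/2}m^{1/2}\Omega_b$. So $|W_j|$ obeys the same bound at a fixed $j\in B_b$. Given the past, $W_j$ is Gaussian with standard deviation at least $h^{3/2}L^{1/2}$. This proves (D.6).

**Step 3: the minimum is often attained with a margin.** On $\mathcal A$, let $k\in B_b$ minimize $Y$. The sequence $u=s-Y_k\varphi$ vanishes at $k$ and satisfies $0\le u\le C$ on $J$. Moreover,

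$$
h^{-3/2}\Delta u_j=h^{1/2}(u_j-y_j)\le\zeta_j+Ch^{1/2}.
$$

Thus $B_b$ is exposed relative to $J$, with $\gamma=Ch^{1/2}$ and $A=0$. Exposure depends only on $\xi_1,\dots,\xi_t$. By (D.6) and Lemma 2,

$$
\sum_b\mathbb P(\mathcal A,\ Y\text{ has a minimizer in }B_b,\ \Omega_b>\rho)\le\frac{C\delta^{1/2}}\rho\sum_b\mathbb E[\Omega_b^2;B_b\text{ exposed}]\le\frac C\rho.
$$

Fix a large constant $\rho$. Then the events

$$
E_b=\{\min Y\text{ is negative and attained in }B_b,\ \Omega_b\le\rho\}
$$

satisfy $\sum_b\mathbb P(E_b)\ge c_1/2$. Define

$$
G_b(q,\rho)=\Big\{\min_{B_b}Y+q\delta^{3/2}\le\min\big\{0,\min_{k\notin B_b^1}Y_k\big\},\ \Omega_b\le\rho\Big\}.
$$

Take $k_0$ at the midpoint of $B_b$. Choose $g\ge0$ equal to 3 on $[-\frac12,\frac12]$ and supported in $(-\frac32,\frac32)$, and let $\psi_b$ be the resulting shift. By (D.4), it changes $\Omega_b$ by at most a constant. Summation by parts gives $|\langle\xi,\psi_b\rangle|\le C\Omega_b$.

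Hence $E_b+\psi_b\subseteq G_b(3,\rho')$ for a constant $\rho'$. The equality in (D.5) gives $\mathbb P(G_b(3,\rho'))\ge c\,\mathbb P(E_b)$.

Now restrict $b$ to a suitable residue class modulo 7. The sets $B_b^3$ are then disjoint, the events $G_b(q,\cdot)$ are disjoint for each $q>0$, and

$$
\sum_b\mathbb P(G_b(3,\rho'))\ge c_2>0. \tag{D.7}
$$

**Step 4: window rules.** If $S_t$ misses $B_b^1$, so does $S_T$. On $G_b(3,\rho')$, formula (D.3) then gives a deviation from the FIE of at least $3\delta^{3/2}$.

The set $S_t$ depends only on the past, and it meets at most $|S_t|$ of the sets $B_b^1$. By (D.6) and (D.7), the error is at least

$$
3\delta^{3/2}\big(c_2-C\delta^{1/2}\,\mathbb E|S_t|\big). \tag{D.8}
$$

**Step 5: arbitrary summaries.** Choose $0\le g\le1$ equal to 1 on $[-\frac32,\frac32]$ and supported in $(-\frac52,\frac52)$. The corresponding shifts $\psi'_b$ are nonzero and are supported in the disjoint sets $B_b^3$.

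Let $\theta_b\in\{0,1\}$ be the parity of $\lfloor\langle\xi,\psi'_b\rangle/|\psi'_b|^2\rfloor$, and put

$$
\xi^\circ=\xi-\sum_b\theta_b\psi'_b.
$$

Given $\xi^\circ$, the bits $\theta_b$ are independent, with odds $\exp(-\langle\xi^\circ,\psi'_b\rangle-|\psi'_b|^2/2)$.

A superscript $\circ$ will denote a quantity computed from $\xi^\circ$. We have $Y\le Y^\circ\le Y+\delta^{3/2}$. Hence, for a constant $\rho''$, the event $G_b^\circ=\{\xi^\circ\in G_b(2,\rho'')\}$ contains $G_b(3,\rho')$. On $G_b^\circ$, the odds of $\theta_b$ lie between two positive constants, and (D.3) gives

$$
x_T^{\rm full}=s_T^\circ-\min Y^\circ+\delta^{3/2}\theta_b. \tag{D.9}
$$

Set $\theta^*=\theta_b$ on $G_b^\circ$, and $\theta^*=0$ if none of these disjoint events occurs. By (D.7), the conditional entropy satisfies $\mathsf H(\theta^*\mid\xi^\circ)\ge c_3>0$.

Let $i_b$ be the mutual information between $\theta_b$ and $\mathcal M$ under the conditional law given $\xi^\circ$. It is a function of $\xi_1^\circ,\dots,\xi_t^\circ$ only. Independence of the bits gives $\sum_bi_b\le K$. The noise after time $t$ is unchanged and independent of the past, so (D.6) also applies to $Y^\circ$. Thus

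$$
\mathsf H(\theta^*\mid\mathcal M,\xi^\circ)\ge c_3-\sum_b\mathbb E[\mathbf 1_{G_b^\circ}i_b]\ge c_3-C\delta^{1/2}K.
$$

Suppose the right side is at least $c_3/2$. By Fano's inequality, every guess of $\theta^*$ from $(\mathcal M,\xi^\circ)$ then fails with probability at least $c$. The estimate $\hat x_T$ is a function of this pair. By (D.9), rounding it gives a guess that fails only if $|\hat x_T-x_T^{\rm full}|\ge\delta^{3/2}/2$. Its mean deviation is therefore at least $c\delta^{3/2}$.

**Step 6: choice of scale.** In case (a), write $K=\mathbb E|S_t|$. Steps 4 and 5 give constants $c_4,c_5>0$ such that, in both cases and for every $m\le L/5$,

$$
K\le c_4\delta^{-1/2}\quad\Longrightarrow\quad\text{error}\ge c_5\delta^{3/2}.
$$

Take the least $m\ge1$ with $c_5\delta^{3/2}>\varepsilon$. Then $\delta\le1/L+(\varepsilon/c_5)^{2/3}$, which is at most $1/5$ for suitable $\varepsilon_0$ and $L_0$. Hence $K>c_4\delta^{-1/2}\ge c\min\{\varepsilon^{-1/3},L^{1/2}\}$. ∎

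## Appendix E. Proof of Theorem 4

We use two published results.

- For $\gamma=0$, the walk of Appendix B satisfies $\mathbb P(I_1,\dots,I_n\ge0)\ge c(n+1)^{-1/4}$ [9, Theorem 1.1].
- If finitely many events are all decreasing in a family of independent real random variables, the probability of their intersection is at least the product of their probabilities (Harris's inequality [13]).

We also need the following comparison for (1):

$$
y\le y'\quad\Longrightarrow\quad x^S(y)\le x^{\rm full}(y'). \tag{E.1}
$$

To prove it, suppose the difference has a positive maximum. At that instant $x^S>0$, so its multiplier vanishes. Subtract the two optimality equations there. The left side is positive, by the sign pattern of the matrix, while the right side is nonpositive. This is a contradiction.

**The windows must reach far back.** On $\mathcal A$, any set $S_T$ that misses $J_0$ gives a deviation of at least $2M$, by (D.3). Take $\varepsilon_0<Mc_1$. This proves the claim for conventional MHE.

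For MW-MHE, suppose that $N+N_{FC}<L$. Then $S_T$ can meet $J_0$ only if all of $[T-2L,T-L]$ is tagged. If $k-1$ and $k$ are both tagged, the solution at time $k+N$ has $x_k=0$ and $x_{k\pm1}\ge0$. By (D.1), this forces $y_k\le0$.

Thus $S_T$ meets $J_0$ with probability at most $2^{-L}$. The error is then at least $2M(c_1-2^{-L})>\varepsilon_0$. We may therefore assume $N+N_{FC}\ge L$.

**Many instants are tagged.** Fix $k\ge2L$, and put $T'=k+N$ and $j_0=k-L-1$. Define $u$ on $[j_0,T'+1]$ by

$$
u_{k-1}=u_k=u_{k+1}=0,\qquad\Delta u_j=-h^2y_j\quad(j_0<j\le T',\ j\ne k).
$$

On each side of $k$, the sequence $u$ is $h^{3/2}$ times a copy of $I$ with $\gamma=0$. By Lemma 3, choose a constant $M'$ with $\mathbb P(x^{\rm full}_{j_0|T'}\le M')\ge1/2$. Consider the following events.

| Event | Probability at least |
|---|---|
| $u\ge0$ to the left of $k$ | $cL^{-1/4}$ |
| $u\ge0$ to the right of $k$ | $c(N+1)^{-1/4}$ |
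| $y_k\le0$ | $1/2$ |
| $u_{T'+1}\ge u_{T'}$ | $1/2$ |
| $u_{j_0}\ge M'$ | $c$, since $\operatorname{Var}u_{j_0}\ge1/3$ |
| $x^{\rm full}_{j_0\mid T'}\le M'$ | $1/2$ |

All six are decreasing in $\xi$, the last by (E.1). Their intersection therefore has probability at least $cL^{-1/4}(N+1)^{-1/4}$.

On this intersection, $x=x^{\rm full}_{\cdot|T'}$ satisfies $x\le u$ on $[j_0,T']$. Otherwise $x-u$ has a positive maximum at some $j>j_0$. There $\Delta(x-u)_j\le0$; when $j=T'$, this uses the fourth event. But $x_j>0$, so (D.1) gives

$$
\Delta x_j=h^2x_j-h^2y_j>-h^2y_j\ge\Delta u_j,
$$

a contradiction.

Hence $x^{\rm full}_{k|T'}=0$. Since $k\in S_{T'}$, comparison (E.1) shows that $k$ is tagged.

**Counting.** If $N\ge L/2$, the sliding window alone proves the bound. Otherwise $[T-L,T-N-1]$ contains at least $L/2$ instants. Each tagged instant in this interval is still retained, because $N+N_{FC}\ge L$. Therefore

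$$
\mathbb E|S_T|\ge(N+1)+cL^{3/4}(N+1)^{-1/4}\ge cL^{3/5}.\quad∎
$$
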